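\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\range}{\mathcal{R}}
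\newcommand{\Imax}{\mathcal{I}_{\max}}
\newcommand{\Pf}{\mathfrak{P}_{\mathcal{K}f}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{ex}}

\title{Koopman Subspace Pruning from Independent Samples:\\
Distribution-Free Accuracy Outside an Exceptional Set of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the accuracy of data-driven Koopman models at states
not used to build them. The Tunable Symmetric Subspace Decomposition
(T-SSD) of Haseli and Cort\'es prunes a dictionary of $N_d$ functions
until every function left in its span has relative prediction error at
most $\epsilon$ on the training data. We carry this guarantee over to the
sampling distribution. Beyond the rank condition of T-SSD, we assume only
measurability and $N$ independent, identically distributed samples. We
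add to T-SSD a safeguard that preserves its training accuracy and retains
the maximal Koopman-invariant subspace. For $\gamma\in(0,1/2]$, with
probability $1-\delta$, every function in the resulting subspace has
relative root mean square one-step error at most
$\epsilon\sqrt{(1+\gamma)/(1-\gamma)}$ under the sampling distribution,
once a portion of mass $O((N_d+\ln(1/\delta))/(\gamma N))$ is excluded.
This portion is common to all functions, and is a set if the distribution
has no atoms. The algorithm does not compute it. For small $\delta$ and
large $N$, every method that retains the maximal invariant subspace and
predicts within the span of the dictionary must, in the worst case,
exclude mass of order $(N_d+\ln(1/\delta))/N$. For the proposed algorithm,
the factor $1/\gamma$ is also necessary. The main tool is a lower bound
for sums of independent, identically distributed positive semidefinite
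matrices that needs no moments and has no logarithmic factor in the
dimension.
\end{abstract}

\noindent\emph{Key words:} Nonlinear system identification, Koopman
operator, Dynamic Mode Decomposition, out-of-sample guarantees

\section{Introduction}

Models learned from data are used to predict the behavior of a system at
states that were never measured. Koopman operator methods are attractive
for this task because they turn nonlinear dynamics into a linear
evolution of functions. In practice, one restricts attention to the span
of a finite dictionary and fits a linear model by Extended Dynamic Mode
Decomposition (EDMD). The model is accurate when the span is nearly
invariant, and pruning algorithms search the span for subspaces with this
property.

The certificates produced by such algorithms refer to the training data.
The same data are used to choose the subspace, fit the model, and measure
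its error, so a small error might be an artifact of the sample. The usual
statistical arguments against this possibility need moment or
conditioning constants, which depend on the unknown dynamics. This paper
determines how much of a training certificate remains valid when no such
constants are available.

\emph{Literature Review:} EDMD is due to \citet{WKR15}, and its
convergence was studied by \citet{KM18}. Symmetric Subspace Decomposition
(SSD) identifies the maximal invariant subspace in the span of a
dictionary \citep{HC22}. Our starting point is its tunable version, T-SSD
\citep{HC23}. It returns a subspace that contains the maximal invariant
one and on which the relative root mean square error over the training
data is at most a prescribed $\epsilon$. Its authors observe that the
bound also holds on test data in their simulations, and point out that
their theorem does not cover this. Later methods include Recursive
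Forward-Backward EDMD \citep{HC25} and pruning by principal vectors
\citep{SC26}. When run on snapshots, they too enforce the bound in the
empirical inner product. \citet{CBLBC26} prove convergence of the
empirical principal angles of a fixed subspace in the large-data limit.
\citet{NPPSW23} give finite-data bounds for EDMD matrices, with constants
that depend on variances and on the Gram matrix. \citet{HLCL26} bound the
error of models built on subsets of the dictionary elements, and
\citet{KK26} certify a class of state abstractions using a separate
evaluation sample. We know of no finite-sample, distribution-free bound on
the worst-case relative error over a pruned subspace.

On the probabilistic side, lower bounds for sample covariance matrices
are known under moment conditions \citep{SV13,Oli16}, and two-sided bounds
under pointwise conditions \citep{CDL13}. The closest result without such
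conditions is that of \citet{CLMMPS15}. They show that any matrix has
small leverage scores once a few rows are given less weight, and that
uniform sampling approximates the reweighted matrix. In dimension $p$,
this route achieves a factor $1\pm\gamma$ by giving up mass of order
$p\ln(p/\delta)/(\gamma^2N)$. We use it in
Proposition~\ref{p:two-sided} for the part of the distribution with small
leverage. The optimal order requires a different argument. Ours borrows
the use of a matrix inverse as a potential from \citet{BSS12} and
\citet{SV13}, an exchangeability bound for leverage scores from
\citet{CLMMPS15}, a reverse-time martingale argument from \citet{ACSZ23},
and the device of conditioning on the bad event from \citet{Mar86}.

\emph{Statement of Contributions:} We consider an arbitrary measurable
system and dictionary, and independent samples from an arbitrary
distribution. As in T-SSD, the dictionary matrices must have full rank.
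Our first contribution is a matrix inequality
(Theorem~\ref{t:domination}). An empirical second-moment matrix of size
$p$ dominates $1-\gamma$ times the true one, with probability $1-\delta$,
after mass $O((p+\ln(1/\delta))/(\gamma N))$ is excluded from the
distribution. Outside the excluded mass, this bounds the out-of-sample
error of T-SSD relative to the training norm of the predicted function.

The true norm can be much smaller than the training norm, and we show that
T-SSD can then be inaccurate in the relative sense. Our second
contribution is Safeguarded T-SSD, which keeps the accuracy and
containment guarantees of T-SSD and agrees with it when all leverage
scores are small. Our main result (Theorem~\ref{t:main}) is that it
satisfies the error bound of \citet[Theorem~6.2]{HC23}, up to a factor
$1+O(\gamma)$, with both numerator and denominator evaluated under the
sampling distribution outside a portion of mass
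$O((N_d+\ln(1/\delta))/(\gamma N))$. No data are held out, and $\epsilon$
may be chosen after seeing the data.

Our last contribution is a pair of lower bounds (Theorem~\ref{t:lower}),
valid for $\delta\le1/100$ and $N$ above explicit thresholds. For fixed
$\gamma$, the order of the excluded mass is optimal among all methods that
retain the maximal invariant subspace and predict within the span of the
dictionary. For T-SSD and Safeguarded T-SSD, with $0<\epsilon\le1/2$ and
$\gamma\le1/20$, it is sharp in $N$, $N_d$, $\delta$, and $\gamma$
simultaneously.

\section{Preliminaries}

We fix notation and recall the facts about EDMD and T-SSD that we use.

\subsection{Notation}

For a real matrix $A$, we write $A^\top$, $A^\dagger$, $\range(A)$, and
$\Pc_A=AA^\dagger$ for its transpose, pseudo-inverse, range, and the
orthogonal projector onto its range. The columns of
$\operatorname{null}(A)$ form a basis of its kernel. We represent the zero
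subspace by a matrix with no columns. For symmetric matrices,
$A\preceq B$ means that $B-A$ is positive semidefinite. We write
$a_+=\max\{a,0\}$, $\mathbf 1_\Omega$ for the indicator of a set $\Omega$,
and $\mathbf 1$ for the vector of ones. Spans of functions are taken over
$\mathbb C$.

\subsection{Koopman Operator and Extended Dynamic Mode Decomposition}

The Koopman operator of the system $x^+=T(x)$ on $\Mc\subseteq\real^n$
acts on functions by $\Kc f=f\circ T$. A dictionary is a row vector
$D=[d_1,\dots,d_{N_d}]$ of real-valued functions on $\Mc$. We denote by
$\Imax$ the largest $\Kc$-invariant subspace of $\Span(D)$. The data are
states $x_1,\dots,x_N$ and their successors $y_i=T(x_i)$. The matrices
$D(X),D(Y)\in\real^{N\times N_d}$ have rows $D(x_i)$ and $D(y_i)$.

\begin{assumption}[Full Rank]\label{a:rank}
Both $D(X)$ and $D(Y)$ have rank $N_d$.
\end{assumption}

A matrix $C$ of full column rank defines a reduced dictionary
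$\tilde D=DC$. For $f=\tilde Da$, the EDMD predictor of $\Kc f$ on this
dictionary is
\begin{equation}\label{eq:predictor}
  \Pf=\tilde D\,\tilde D(X)^\dagger\tilde D(Y)\,a .
\end{equation}
For a function $g$ and $v\in[0,1]^N$, we define the training seminorms
\[
  \|g\|_N^2=\frac1N\sum_{i=1}^N|g(x_i)|^2,\qquad
  \|g\|_{N,v}^2=\frac1N\sum_{i=1}^Nv_i|g(x_i)|^2 .
\]

\subsection{Tunable Symmetric Subspace Decomposition}\label{sec:tssd}

Given $\epsilon\in[0,1]$, T-SSD starts from $C=I$ and repeats the
following step until $\range(C)$ stops changing. Let $\mathcal W$ be the
span of the eigenvectors of $\Pc_{D(X)C}-\Pc_{D(Y)C}$ with eigenvalues in
$[-\epsilon,\epsilon]$, and replace $C$ by a basis of
$\{c\in\range(C): D(X)c,\,D(Y)c\in\mathcal W\}$. We denote the final
matrix by $\operatorname{TSSD}(D(X),D(Y),\epsilon)$.

\begin{theorem}[{T-SSD Guarantees; \citealp[Theorems~6.1, 6.2 and
Corollary~6.5]{HC23}}]\label{t:source}
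Under Assumption~\ref{a:rank}, the dictionary $\tilde D$ returned by T-SSD
has the following properties:
\begin{enumerate}
\item $\range(\tilde D(X))$ and $\range(\tilde D(Y))$ are
  $\epsilon$-apart, that is, each unit vector in one is within distance
  $\epsilon$ of the other;
\item $\|\Kc f-\Pf\|_N\le\epsilon\|\Kc f\|_N$ for all
  $f\in\Span(\tilde D)$;
\item $\Imax\subseteq\Span(\tilde D)$.
\end{enumerate}
\end{theorem}

\section{Problem Statement}

A statement about new states needs a model of how states are sampled. We
adopt the following one.

\begin{assumption}[Independent Sampling]\label{a:iid}
The set $\Mc$, the map $T$, and the dictionary $D$ are Borel measurable
and fixed before sampling. The states $x_1,\dots,x_N$ are independent with
common distribution $\mu$.
\end{assumption}

We do not require $\mu$ to be known or invariant, or any function to be
integrable. At this level of generality, a region that receives no sample
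can carry an arbitrarily large error. Some part of $\mu$ must therefore be
excluded, as Theorem~\ref{t:lower} makes precise.

\begin{definition}[Weights and Excluded Mass]
A \emph{weight} is a measurable function $w:\Mc\to[0,1]$. Its
\emph{excluded mass} and seminorm are
\[
  \ex(w)=\int(1-w)\,d\mu,\qquad \|g\|_w^2=\int|g|^2w\,d\mu .
\]
\end{definition}

If $w=\mathbf 1_\Omega$, then $\ex(w)$ is the probability of the
exceptional set $\Mc\setminus\Omega$, and $\|\Kc f-\Pf\|_w/\|\Kc f\|_w$ is
the relative root mean square error for a new state conditioned to lie in
$\Omega$. We need fractional weights only when $\mu$ has atoms. Our goals
are to:
\begin{enumerate}
\item bound $\|\Kc f-\Pf\|_w$ over the whole T-SSD subspace, with a single
  weight of small excluded mass;
\item design an algorithm that has the properties in
  Theorem~\ref{t:source} and also satisfies
  Theorem~\ref{t:source}(b), up to a factor close to one, with
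  $\|\cdot\|_w$ on both sides;
\item determine how much mass has to be excluded.
\end{enumerate}

Whichever subspace is selected, $\Kc f$ and $\Kc f-\Pf$ lie in the fixed
space $\Vc=\Span(D)+\Span(D\circ T)$. Accordingly, we set
\begin{equation}\label{eq:Z}
  z(x)=[D(x),D(T(x))],\qquad Z(x)=z(x)^\top z(x)\in\real^{2N_d\times2N_d}.
\end{equation}
If $g=zc\in\Vc$, then $|g(x)|^2=\bar c^{\top}Z(x)c$. Inequalities between
our seminorms on $\Vc$ are thus equivalent to matrix inequalities between
the corresponding averages of $Z$.

\section{Training Errors Dominate Out-of-Sample Errors}\label{sec:dom}

In this section we address goal (a). We first prove a general matrix
inequality and then apply it to T-SSD.

\subsection{A Distribution-Free Matrix Inequality}

Here, $Z$ is any measurable map from $\Mc$ to the positive semidefinite
$p\times p$ matrices, and $Z_i=Z(x_i)$. For $S\succeq0$, let
\begin{equation}\label{eq:eta}
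  \eta(S)=\min\Big\{\ex(w): w\text{ is a weight and }
  \int wZ\,d\mu\preceq S\Big\},
\end{equation}
where the constraint includes the integrability of $wZ$. By
Lemma~\ref{l:weights}, the minimum is attained and $\eta$ is lower
semicontinuous, hence measurable. For $A\succ0$, let
\[
  q_A(x)=\tr(A^{-1}Z(x)),\qquad \rho(A)=\int\frac{q_A}{1+q_A}\,d\mu .
\]
The next result shows that one can add a random sample to $A$ and subtract
a damped version of its mean without increasing the expected inverse.

\begin{lemma}[Exchanging a Sample for Its Damped Mean]\label{l:step}
Let $A\succ0$, let $g$ be a probability density with respect to $\mu$, and
let $\tilde g$ be measurable with $0\le\tilde g\le g$. Define
$\Delta=\int(1+2q_A)^{-1}Z\,\tilde g\,d\mu$. Then $\Delta\preceq A/2$ and
\[
  \int\big(A-\Delta+Z(x)\big)^{-1}g(x)\,d\mu(x)\preceq A^{-1}.
\]
\end{lemma}

\begin{proof}
Since $\tr(A^{-1}\Delta)\le1/2$, we have $\Delta\preceq A/2$. Let
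$B=A-\Delta\succeq A/2$. The eigenvalues of $W=B^{-1/2}Z(x)B^{-1/2}$ lie
in $[0,2q_A(x)]$, so
\[
  (I+W)^{-1}=I-W(I+W)^{-1}\preceq I-\frac{W}{1+2q_A(x)} .
\]
Multiplying on both sides by $B^{-1/2}$, integrating, and using
$\tilde g\le g$, we obtain
\[
  \int(B+Z)^{-1}g\,d\mu\preceq B^{-1}-B^{-1}\Delta B^{-1}.
\]
Finally, $I-V\preceq(I+V)^{-1}$ for $V=B^{-1/2}\Delta B^{-1/2}\succeq0$.
Hence the right-hand side is at most $(B+\Delta)^{-1}=A^{-1}$.
\end{proof}

We set aside a fraction of order $\gamma$ of the samples as an initial
matrix, and exchange the others one at a time. The matrix stays positive
definite, so the samples dominate everything that has been subtracted.
Lemma~\ref{l:step} ensures that the expected damping stays small.

\begin{theorem}[Sample Averages Dominate Most of the Distribution]
\label{t:domination}
Let $x_1,\dots,x_N$ be independent with distribution $\mu$, let
$\gamma\in(0,1/2]$, and define
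$\eta_N=\eta\big(\frac1{(1-\gamma)N}\sum_{i=1}^NZ_i\big)$. Then:
\begin{enumerate}
\item $\E\,\eta_N\le 2p/(\gamma N)$;
\item for each $\delta\in(0,1)$, with probability at least $1-\delta$,
  \[
    \eta_N\le\frac{15p+24\ln(1/\delta)}{\gamma N}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pb$ be the law of the sample. Fix an event $E$ with $\Pb(E)>0$, and
put $\Qb=\Pb(\,\cdot\mid E)$ and $L=\ln(1/\Pb(E))$. We bound
$\E_\Qb\eta_N$. For (a), $E$ will be the sure event, and for (b), the
event on which the bound fails.

\emph{Step 1: Conditional densities.} Let
$\psi_t(x_1,\dots,x_t)=\Pb(E\mid x_1,\dots,x_t)$. Under $\Qb$, the
conditional density of $x_t$ given $x_1,\dots,x_{t-1}$, with respect to
$\mu$, is
\[
  g_t(x)=\frac{\psi_t(x_1,\dots,x_{t-1},x)}{\psi_{t-1}(x_1,\dots,x_{t-1})}.
\]
Let $\kappa_t=\int g_t\ln g_t\,d\mu\ge0$. Since
$\prod_tg_t(x_t)=1/\Pb(E)$ holds $\Qb$-almost surely, taking logarithms
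and expectations gives
\begin{equation}\label{eq:chain}
  \sum_{t=1}^N\E_\Qb\kappa_t=L .
\end{equation}
For $s\ge0$ and $\alpha\in(0,1)$, we have
$s\ln s-s+1\ge\frac12(1-s)_+^2\ge2\alpha(1-\alpha-s)_+$. The first
inequality follows from Taylor's formula at $s=1$, and the second from
$(1-s-2\alpha)^2\ge0$. Therefore,
\begin{equation}\label{eq:deficit}
  \int(1-\alpha-g_t)_+\,d\mu\le\frac{\kappa_t}{2\alpha}.
\end{equation}

\emph{Step 2: Construction of the weight.} Fix $\tau>0$ and let
$S_t=\tau I+\sum_{i\le t}Z_i$. Let $\alpha\in[0,1)$ and
$m\in\{0,\dots,N-1\}$ satisfy
\begin{equation}\label{eq:budget}
  (1-\alpha)(N-m)\ge(1-\gamma)N .
\end{equation}
Set $A_m=S_m$ and, for $t=m+1,\dots,N$,
\[
  w_t=\frac{\min\{1,\,g_t/(1-\alpha)\}}{1+2q_{A_{t-1}}},\qquad
  A_t=A_{t-1}-(1-\alpha)\int w_tZ\,d\mu+Z_t .
\]
By Lemma~\ref{l:step} with $\tilde g=\min\{g_t,1-\alpha\}$, we have
$A_t\succ0$ and
$\E_\Qb[A_t^{-1}\mid x_1,\dots,x_{t-1}]\preceq A_{t-1}^{-1}$. The function
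$\rho(A)$ is concave and nondecreasing in $A^{-1}$, so Jensen's inequality
gives $\E_\Qb\rho(A_t)\le\E_\Qb\rho(S_m)$ for $t\ge m$.

Let $w=(N-m)^{-1}\sum_{t>m}w_t$. Summing the recursion and using
\eqref{eq:budget},
\[
  (1-\gamma)N\int wZ\,d\mu\preceq S_N-A_N\preceq S_N .
\]
Moreover,
$1-w_t\le(1-g_t/(1-\alpha))_++2q_{A_{t-1}}/(1+q_{A_{t-1}})$. Consequently,
\begin{equation}\label{eq:master}
  \E_\Qb\,\eta\Big(\frac{S_N}{(1-\gamma)N}\Big)
  \le2\,\E_\Qb\rho(S_m)
  +\frac1{(1-\gamma)N}\sum_{t>m}\E_\Qb\int(1-\alpha-g_t)_+\,d\mu .
\end{equation}
By lower semicontinuity and Fatou's lemma as $\tau\to0$, any bound on the
right-hand side that does not depend on $\tau$ is a bound on
$\E_\Qb\eta_N$.

\emph{Step 3: Exchangeability and proof of (a).} Let
$\ell_t=q_{S_{t-1}}(x_t)/(1+q_{S_{t-1}}(x_t))\in[0,1]$. If $\lambda_j$ are
the eigenvalues of $S_{t-1}^{-1/2}Z_tS_{t-1}^{-1/2}$, then
\[
  \ell_t=\frac{\sum_j\lambda_j}{1+\sum_j\lambda_j}
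  \le\sum_j\frac{\lambda_j}{1+\lambda_j}=\tr(S_t^{-1}Z_t).
\]
Let $\Gc_t$ be the $\sigma$-algebra generated by $S_t,Z_{t+1},\dots,Z_N$.
Under $\Pb$, the variables $\tr(S_t^{-1}Z_i)$, $i\le t$, have the same
conditional mean given $\Gc_t$, and their sum is at most $p$. Hence
\begin{equation}\label{eq:exch}
  \E_\Pb[\ell_t\mid\Gc_t]\le p/t .
\end{equation}
Now let $E$ be the sure event, $\alpha=0$, and $m=\lfloor\gamma N\rfloor$.
Then $g_t\equiv1$, and the sum in \eqref{eq:master} vanishes. Also,
$\E_\Pb\rho(S_m)=\E_\Pb\ell_{m+1}\le p/(\gamma N)$. This proves (a).

\emph{Step 4: Proof of (b).} If $\gamma N<15$, the bound exceeds one and
there is nothing to prove. Otherwise, take $\alpha=\gamma/5$,
$k=\lfloor2\gamma N/5\rfloor\ge\gamma N/3$, and $m=2k$. These values
satisfy \eqref{eq:budget}. Split \eqref{eq:chain} as $L=L_1+L_2$, where
$L_1$ collects the terms with $t\le m$, and let
$\Lambda=\sum_{t=k+1}^m\ell_t$.

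For $s>t$, the variable $\ell_s$ is $\Gc_t$-measurable. We condition
successively on $\Gc_{k+1},\dots,\Gc_m$, using
$e^{\ell_t}\le1+(e-1)\ell_t$ and \eqref{eq:exch}, to get
\[
  \E_\Pb e^\Lambda\le\prod_{t=k+1}^{2k}\Big(1+\frac{(e-1)p}{t}\Big)
  \le e^{(e-1)p\ln2}\le e^{1.2p}.
\]
By Jensen's inequality,
$\E_\Qb\Lambda\le\ln\E_\Qb e^\Lambda\le L+1.2p$. In the other direction,
\eqref{eq:deficit} with $1/2$ in place of $\alpha$ gives, for $t\le m$,
\[
  \E_\Qb[\ell_t\mid x_1,\dots,x_{t-1}]
  \ge\tfrac12\rho(S_{t-1})-\int(\tfrac12-g_t)_+\,d\mu
  \ge\tfrac12\rho(S_m)-\kappa_t .
\]
Summing over $k<t\le m$ yields
$\frac k2\E_\Qb\rho(S_m)\le1.2p+L+L_1$. By \eqref{eq:deficit} and
$\gamma\le1/2$, the last term of \eqref{eq:master} is at most
$5L_2/(\gamma N)$. Altogether,
\[
  \E_\Qb\eta_N\le\frac{12(1.2p+L+L_1)+5L_2}{\gamma N}
  \le\frac{15p+24L}{\gamma N}.
\]
Let $\eta_0$ be the bound in (b) and $E=\{\eta_N>\eta_0\}$. If
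$\Pb(E)>\delta$, then $L<\ln(1/\delta)$ and
$\eta_0<\E_\Qb\eta_N<\eta_0$, a contradiction.
\end{proof}

\subsection{Out-of-Sample Error of T-SSD}

We return to the matrix $Z$ in \eqref{eq:Z}, for which $p=2N_d$.

\begin{theorem}[Out-of-Sample Error Relative to the Training Norm]
\label{t:tssd}
Let Assumption~\ref{a:iid} hold and $\gamma\in(0,1/2]$. To each sample one
can associate a weight $w$ such that:
\begin{enumerate}
\item $\E\ex(w)\le4N_d/(\gamma N)$ and, for each $\delta\in(0,1)$,
  $\ex(w)\le(30N_d+24\ln(1/\delta))/(\gamma N)$ with probability at least
  $1-\delta$;
\item if Assumption~\ref{a:rank} holds, then for every $\epsilon\in[0,1]$
  and every $f$ in the subspace returned by T-SSD,
  \begin{equation}\label{eq:tssd-bound}
    \|\Kc f-\Pf\|_w\le\frac{\epsilon}{\sqrt{1-\gamma}}\,\|\Kc f\|_N .
  \end{equation}
\end{enumerate}
If $\mu$ has no atoms, $w$ can be taken to be the indicator of a set.
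\end{theorem}

\begin{proof}
Let $w$ attain the minimum that defines $\eta_N$. By
Lemma~\ref{l:weights}(b), it can be an indicator if $\mu$ has no atoms.
Part (a) is Theorem~\ref{t:domination}. By construction,
$(1-\gamma)\|g\|_w^2\le\|g\|_N^2$ for all $g\in\Vc$. Taking
$g=\Kc f-\Pf$ and using Theorem~\ref{t:source}(b) proves (b).
\end{proof}

\begin{remark}[Using the Bound Without Knowing the Weight]
The weight depends on $T$ and $\mu$, and we do not compute it. The bounds
on $\ex(w)$ and the right-hand side of \eqref{eq:tssd-bound}, however, are
known to the user. By Markov's inequality, for all $t>0$ and all $f$ in
the T-SSD subspace,
\[
  \mu\big\{x:|\Kc f(x)-\Pf(x)|>t\epsilon\|\Kc f\|_N\big\}
  \le\ex(w)+\frac1{(1-\gamma)t^2}.
\]
The Hopf example of \citet{HC23} has $N_d=66$ and $N=10^4$. With
$\gamma=1/2$, the factor in \eqref{eq:tssd-bound} is $\sqrt2\,\epsilon$
and the expected excluded mass is below $0.053$.
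\end{remark}

One cannot simply replace $\|\Kc f\|_N$ by $\|\Kc f\|_w$ in
\eqref{eq:tssd-bound}, as we show next.

\begin{example}[One Sample Can Mislead T-SSD]\label{ex:mislead}
Let $N\ge8$, $\epsilon\in(0,1]$, $\Mc=\real$, and let $\mu$ be uniform on
$[0,1)$. Let $T(x)=1$ on $[1/2,1)$ and $T(x)=x$ elsewhere. The dictionary
consists of one function $f$, equal to $2\sqrt N/\epsilon$ on
$\Jc=[0,\epsilon^2/N)$, to $1$ on $[0,1)\setminus\Jc$, and to $-1$
elsewhere. With probability at least $1-e^{-\epsilon^2}\ge\epsilon^2/2$,
some sample falls in $\Jc$. Then $\|\Kc f-f\|_N\le2\le\epsilon\|\Kc f\|_N$,
so the sine of the angle between $D(X)$ and $D(Y)$ is at most $\epsilon$,
and T-SSD keeps $f$.

If $\ex(w)\le1/8$, the integral of $w$ over each of
$[0,1/2)\setminus\Jc$ and $[1/2,1)$ is at least $1/4$. For every scalar
$c$, it follows that
$\|\Kc f-cf\|_w^2\ge(|1-c|^2+|1+c|^2)/4\ge1/2$, while $\|\Kc f\|_w^2\le5$.
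The relative error is thus at least $1/\sqrt{10}$, with a probability that
does not tend to zero as $N$ grows.
\end{example}

\section{Safeguarded Tunable Symmetric Subspace Decomposition}

In this section we modify T-SSD to rule out the behavior in
Example~\ref{ex:mislead}, and establish the basic properties of the
resulting algorithm.

\subsection{The Safeguarded T-SSD Algorithm}

In the example, a single sample accounts for most of $\|\Kc f\|_N$. The
following notion limits the influence of each sample.

\begin{definition}[Balanced Vectors]\label{d:balanced}
Given $h>0$, a vector $v\in[0,1]^N$ is \emph{$h$-balanced} if
$v_iZ_i\preceq h\sum_{j=1}^Nv_jZ_j$ for all $i$.
\end{definition}

For $Z$ as in \eqref{eq:Z}, this condition can be checked from the data.
It says that the leverage scores of
$F=\operatorname{diag}(v)^{1/2}[D(X),D(Y)]$, namely the diagonal entries
of $\Pc_F$, are at most $h$.

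\begin{remark}[Finding a Balanced Vector]\label{r:deletion}
A simple method is \emph{row deletion}, in the spirit of \citet{DV04}.
Start with $v=\mathbf 1$, set $v_i=0$ for all rows with leverage score
above $h$, and repeat until there are none. This gives the largest
$h$-balanced vector in $\{0,1\}^N$. Indeed, as long as $v$ dominates a
balanced vector $v'\in\{0,1\}^N$, no row with $v_i'=1$ violates the
condition. With fractional entries one can do better: by
\citet[Lemma~1]{CLMMPS15}, some $h$-balanced vector has at most $2N_d/h$
entries different from one. Our upper bounds hold for all balanced vectors
at once.
\end{remark}

[\emph{Informal description}:] We run T-SSD and test whether the training
error of each remaining function is at most $\epsilon\|\Kc f\|_{N,v}$.
Influential samples thus count fully toward the error but are discounted
in the normalization. If the test fails, we remove one dimension, keeping
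all functions with zero training error, and run T-SSD again.
Algorithm~\ref{algo} formalizes this procedure. Its output $C$ defines the
dictionary $\tilde D=DC$, and predictions are made with the unweighted
predictor \eqref{eq:predictor}.

\begin{algorithm}[htb]
\caption{Safeguarded T-SSD}\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $D(X),D(Y)\in\real^{N\times N_d}$,
  $\epsilon\in[0,1]$, $v\in[0,1]^N$
\State $C\gets I_{N_d}$
\While{$C$ has at least one column}
  \State $C\gets C\operatorname{TSSD}(D(X)C,D(Y)C,\epsilon)$\label{s:tssd}
  \State $R\gets(I-\Pc_{D(X)C})D(Y)C$ \Comment{training residuals}
  \State $\Gamma\gets C^\top D(Y)^\top\operatorname{diag}(v)D(Y)C$
    \Comment{discounted normalization}
  \If{$C$ has no columns or $R^\top R\preceq\epsilon^2\Gamma$}\label{s:test}
    \State \textbf{break}
  \EndIf
  \State choose $c$ with $c^\top(R^\top R-\epsilon^2\Gamma)c>0$
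  \State $C\gets C\operatorname{null}(c^\top R^\top R)$\label{s:cut}
    \Comment{remove one dimension}
\EndWhile
\State \textbf{return} $C$
\end{algorithmic}
\end{algorithm}

\subsection{Basic Properties of Safeguarded T-SSD}

\begin{proposition}[The Guarantees of T-SSD Are Preserved]\label{p:basic}
Let Assumption~\ref{a:rank} hold. Algorithm~\ref{algo} stops after at most
$N_d$ passes through its loop. Its output satisfies
Theorem~\ref{t:source}(a)--(c) and
\begin{equation}\label{eq:safeguard}
  \|\Kc f-\Pf\|_N\le\epsilon\|\Kc f\|_{N,v},\qquad f\in\Span(\tilde D).
\end{equation}
If $v=\mathbf 1$, the output is that of T-SSD.
\end{proposition}

\begin{proof}
The matrix $C$ keeps full column rank, so Theorem~\ref{t:source} applies
to each call in Step~\ref{s:tssd}. In Step~\ref{s:cut},
$c^\top R^\top Rc>0$, so the number of columns drops by one. This proves
termination. For $f=DCa$, we have
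$N\|\Kc f-\Pf\|_N^2=\|Ra\|_2^2$ and
$N\|\Kc f\|_{N,v}^2=\bar a^\top\Gamma a$. The test in Step~\ref{s:test} is
therefore equivalent to \eqref{eq:safeguard}. A nonzero output is an
output of T-SSD that passes this test, which gives \eqref{eq:safeguard}
and Theorem~\ref{t:source}(a)--(b). These are trivial for the zero
subspace. If $v=\mathbf 1$, the first test succeeds by
Theorem~\ref{t:source}(b).

It remains to show that the inclusion $\Imax\subseteq\Span(DC)$ persists.
Step~\ref{s:tssd} preserves it by Theorem~\ref{t:source}(c). If
$f=DCa\in\Imax$, then $\Kc f\in\Imax\subseteq\Span(DC)$, so $Ra=0$. Hence
$c^\top R^\top Ra=0$, and Step~\ref{s:cut} retains $f$.
\end{proof}

The safeguard costs no expressiveness when the system is well behaved and
there are enough samples.

\begin{proposition}[Conditions for an Inactive Safeguard]\label{p:inactive}
Let Assumption~\ref{a:iid} hold, let $\Vc\subseteq L_2(\mu)$, and fix
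$h>0$.
\begin{enumerate}
\item Almost surely, $\mathbf 1$ is $h$-balanced for all sufficiently
  large $N$.
\item If $Z(x)\preceq\frac{hN}2\int Z\,d\mu$ for almost every $x$, then
  $\mathbf 1$ is $h$-balanced with probability at least
  $1-2N_de^{-1/(4h)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Almost surely, the range of each $Z_i$ lies in that of $\int Z\,d\mu$.
Restricting to this range and changing coordinates, we may assume
$\int Z\,d\mu=I$. By the strong law of large numbers,
$N^{-1}\sum_iZ_i\to I$ and $N^{-1}\max_{i\le N}\tr Z_i\to0$, which proves
(a). In (b), Lemma~\ref{l:chernoff}(a) gives $\sum_jZ_j\succeq NI/2$ with
the stated probability, and then $Z_i\preceq hNI/2\preceq h\sum_jZ_j$.
\end{proof}

\begin{remark}[Computational Complexity]
Each internal iteration of T-SSD lowers the dimension or ends a call, so
there are at most $2N_d$ of them in total. Each takes $O(NN_d^2)$
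operations in the implementation of \citet[Section~8]{HC23}. Given $v$,
Algorithm~\ref{algo} therefore has the same $O(NN_d^3)$ bound as T-SSD.
Row deletion adds $O(NN_d^2)$ operations per round, and each round but the
last deletes at least one row.
\end{remark}

\section{Safeguarded T-SSD Is Accurate Out of Sample}

Here we address goal (b). We need a single weight for which
$\|\cdot\|_w$ is controlled from above by $\|\cdot\|_N$ and from below by
$\|\cdot\|_{N,v}$. To obtain it, we split off a part of $\mu$ with small
leverage and keep all of it, and we apply Theorem~\ref{t:domination} to
the rest. The splitting is a population version of the reweighting of
\citet{CLMMPS15}, and solves a fixed-point equation of the type studied by
\citet{Mar76}.

\begin{proposition}[Two-Sided Comparison]\label{p:two-sided}
Let $Z$ be a measurable map to the positive semidefinite $p\times p$
matrices, and let $x_1,\dots,x_N$ be independent with distribution $\mu$.
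Let $\gamma\in(0,1/2]$, $\delta\in(0,1)$, and
$h=\gamma^2/(6\ln(3p/\delta))$. With probability at least $1-\delta$,
there is a weight $w$ with $\ex(w)\le(15p+24\ln(3/\delta))/(\gamma N)$
such that, for all $h$-balanced $v$,
\begin{equation}\label{eq:two-sided}
  \frac1{(1+\gamma)N}\sum_{i=1}^Nv_iZ_i\preceq\int wZ\,d\mu
  \preceq\frac1{(1-\gamma)N}\sum_{i=1}^NZ_i .
\end{equation}
If $Z$ is integrable and $Z(x)\preceq2hN\int Z\,d\mu$ for almost every
$x$, one can take $w\equiv1$.
\end{proposition}

\begin{proof}
\emph{Step 1: The part with small leverage.} Let $r=2hN$. For $A\succ0$,
define
\[
  u_A(x)=\max\{s\in[0,1]:sZ(x)\preceq rA\},\qquad
  \Phi(A)=\int u_AZ\,d\mu .
\]
Both are nondecreasing in $A$. For $b>0$, we have
$\Phi(bI)\preceq\big(\int\min\{\tr Z,rb\}\,d\mu\big)I$, and this integral
is $o(b)$ as $b\to\infty$ by dominated convergence. Choose $b$ with
$\Phi(bI)+I\preceq bI$, and set
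\[
  B_0=bI,\qquad B_{j+1}=\Phi(B_j)+2^{-j}I,\qquad u_j=u_{B_j}.
\]
By induction, $0\prec B_{j+1}\preceq B_j$, and hence $\Phi(B_j)\preceq B_j$.
Thus $B_j$ decreases to a matrix $\Sigma\succeq0$, and $u_j$ decreases to
a weight $u$. Since $u_jZ\preceq rB_j\preceq rbI$, dominated convergence
gives
\[
  \Sigma=\int uZ\,d\mu,\qquad u(x)Z(x)\preceq r\Sigma\quad\text{for all }x.
\]
None of these objects depends on the sample.

\emph{Step 2: A lower bound.} Note that $pe^{-\gamma^2N/(3r)}=\delta/3$.
We apply Lemma~\ref{l:chernoff}(a) on $\range(\Sigma)$, in coordinates in
which $\Sigma$ is the identity. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:u-lower}
  \sum_iu(x_i)Z_i\succeq(1-\gamma)N\Sigma .
\end{equation}

\emph{Step 3: An upper bound for all balanced vectors.} By
Lemma~\ref{l:chernoff}(b), applied to the matrices
$u_j(x_i)B_j^{-1/2}Z_iB_j^{-1/2}$, each event
\[
  E_j=\Big\{\sum_iu_j(x_i)Z_i\preceq(1+\gamma)NB_j\Big\}
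\]
has probability at least $1-\delta/3$. By Fatou's lemma, so does the event
that $E_j$ occurs for infinitely many $j$.

Suppose that $E_j$ occurs and $v$ is $h$-balanced. Let $\lambda\ge0$ be
the least number with $\sum_iv_iZ_i\preceq\lambda NB_j$. Then
$v_iZ_i\preceq h\lambda NB_j=(\lambda/2)rB_j$, so the definition of $u_j$
gives $v_i\le\max\{1,\lambda/2\}\,u_j(x_i)$. Summing and using $E_j$,
\[
  \lambda\le\max\{1,\lambda/2\}(1+\gamma).
\]
Since $1+\gamma<2$, this rules out $\lambda>2$, and therefore
$\lambda\le1+\gamma$. Letting $j\to\infty$ along the events that occur, we
conclude that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:v-upper}
  \sum_iv_iZ_i\preceq(1+\gamma)N\Sigma
  \quad\text{for all $h$-balanced }v .
\end{equation}

\emph{Step 4: The remaining part.} Apply Theorem~\ref{t:domination}(b) to
the map $(1-u)Z$. With probability at least $1-\delta/3$, there is a
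weight $w'$ with $\ex(w')\le(15p+24\ln(3/\delta))/(\gamma N)$ and
\begin{equation}\label{eq:rest}
  (1-\gamma)N\int w'(1-u)Z\,d\mu\preceq\sum_i(1-u(x_i))Z_i .
\end{equation}
Let $w=u+(1-u)w'$, so that $\ex(w)\le\ex(w')$. Adding \eqref{eq:u-lower}
and \eqref{eq:rest} gives the right inequality in \eqref{eq:two-sided}.
The left one follows from \eqref{eq:v-upper} and $w\ge u$.

For the last claim, choose $b$ so that also $bI\succeq\int Z\,d\mu$. By
induction, $B_j\succeq\int Z\,d\mu$ and $u_j=1$ almost everywhere for all
$j$. Hence $w=1$ almost everywhere.
\end{proof}

We are ready to state the main result.

\begin{theorem}[Out-of-Sample Relative Error of Safeguarded T-SSD]
\label{t:main}
Let Assumption~\ref{a:iid} hold. Let $\gamma\in(0,1/2]$,
$\delta\in(0,1)$, and
\begin{equation}\label{eq:h}
  h=\frac{\gamma^2}{6\ln(6N_d/\delta)} .
\end{equation}
With probability at least $1-\delta$, there is a weight $w$ with
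\[
  \ex(w)\le\frac{30N_d+24\ln(3/\delta)}{\gamma N}
\]
and the following property. If Assumption~\ref{a:rank} holds, then for
every $\epsilon\in[0,1]$, every $h$-balanced $v$, and every $f$ in the
subspace returned by Algorithm~\ref{algo},
\begin{equation}\label{eq:main}
  \|\Kc f-\Pf\|_w\le
  \epsilon\sqrt{\frac{1+\gamma}{1-\gamma}}\;\|\Kc f\|_w<\infty .
\end{equation}
If $\mu$ has no atoms, $w$ can be taken to be the indicator of a set. If
$\Vc\subseteq L_2(\mu)$ and $|g(x)|^2\le2hN\int|g|^2d\mu$ for all
$g\in\Vc$ and $x\in\Mc$, one can take $w\equiv1$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{p:two-sided} to \eqref{eq:Z}. On the resulting
event, all $g\in\Vc$ and all $h$-balanced $v$ satisfy
\[
  \frac{\|g\|_{N,v}^2}{1+\gamma}\le\|g\|_w^2\le\frac{\|g\|_N^2}{1-\gamma}.
\]
In particular, $\|\Kc f\|_w<\infty$. We use the right inequality for
$g=\Kc f-\Pf$, then \eqref{eq:safeguard}, and then the left inequality for
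$g=\Kc f$:
\[
  \|\Kc f-\Pf\|_w^2\le\frac{\|\Kc f-\Pf\|_N^2}{1-\gamma}
  \le\frac{\epsilon^2\|\Kc f\|_{N,v}^2}{1-\gamma}
  \le\epsilon^2\,\frac{1+\gamma}{1-\gamma}\,\|\Kc f\|_w^2 .
\]
The last two claims follow from Lemma~\ref{l:weights}(b) and
Proposition~\ref{p:two-sided}, respectively.
\end{proof}

The condition for $w\equiv1$ is the familiar one from least-squares
approximation \citep{CDL13}. The theorem describes what remains true when
that condition fails or cannot be verified. Its proof allows $Z$ to have
any rank, so it also covers data collected along trajectories.

\begin{corollary}[Independent Trajectories]
Suppose the snapshots come from $N$ trajectories of $n_s$ steps, whose
initial states $x_1,\dots,x_N$ satisfy Assumption~\ref{a:iid}. Replace
$Z(x)$ by $n_s^{-1}\sum_{k=0}^{n_s-1}Z(T^k(x))$, replace $|g(x)|^2$
throughout by $n_s^{-1}\sum_{k=0}^{n_s-1}|g(T^k(x))|^2$, and assign $v_i$
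to all snapshots of trajectory $i$. Then Theorems~\ref{t:tssd}
and~\ref{t:main} hold with the same constants for every $n_s$.
\end{corollary}

\begin{proof}
The new matrix $Z(x)$ is positive semidefinite of size $2N_d$, and its
averages represent the new seminorms on $\Vc$. Theorem~\ref{t:domination}
and Proposition~\ref{p:two-sided} apply to it. Theorem~\ref{t:source} and
Proposition~\ref{p:basic} are deterministic, and apply to the $Nn_s$
snapshots. These are the only ingredients of the two proofs, besides
Lemma~\ref{l:weights}.
\end{proof}

\begin{remark}[Scope of the Guarantee]
The error bounds use no property of T-SSD other than its training
accuracy. They remain valid if it is replaced by another pruning method
that enforces Theorem~\ref{t:source}(b), such as those of \citet{HC25} and
\citet{SC26}. Like Theorem~\ref{t:source}, our results give no lower bound
on the dimension of the output beyond $\dim\Imax$. Leverage scores sum to
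the rank, so $\mathbf 1$ can be $h$-balanced only if $N\ge N_d/h$. With
fewer samples the safeguard may prune heavily, and Theorem~\ref{t:tssd}
may be the more useful statement.
\end{remark}

\section{The Excluded Mass Has Optimal Order}

We now address goal (c). Call a method \emph{admissible} if, for every
system and all data satisfying Assumption~\ref{a:rank}, it returns a
subspace of $\Span(D)$ that contains $\Imax$, together with a predictor
$\Pf\in\Span(D)$ for each of its members. The method may know $D$ and
$\mu$, but has access to $T$ only through the data. EDMD, T-SSD, and
Algorithm~\ref{algo} are admissible.

\begin{theorem}[Lower Bounds on the Excluded Mass]\label{t:lower}
Let $N_d\ge1$, $\delta\in(0,1/100]$, $\Mc=\real$, and let $\mu$ be uniform
on $[0,1)$.
\begin{enumerate}
\item Let $\epsilon_0\in[0,1)$ and $N\ge2N_d\ln(N_d/\delta)$. There are a
  bounded dictionary of size $N_d$ and a map $T$ such that the following
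  holds with probability greater than $\delta$.
  Assumption~\ref{a:rank} is satisfied and, for any admissible method,
  every weight with $\|\Kc f-\Pf\|_w\le\epsilon_0\|\Kc f\|_w$ on the
  returned subspace has
  \[
    \ex(w)\ge10^{-4}\,\frac{N_d+\ln(1/\delta)}{N}.
  \]
\item Let $\epsilon\in(0,1/2]$, $\gamma\in(0,1/20]$, and
  $N\ge13\gamma^{-2}N_d\ln(6N_d/\delta)$. There are a bounded dictionary
  of size $N_d$ and a map $T$ such that the following holds with
  probability greater than $\delta$. Assumption~\ref{a:rank} is satisfied,
  T-SSD and Algorithm~\ref{algo} (with row deletion at level
  \eqref{eq:h}) return the same subspace, and every weight satisfying
  \eqref{eq:tssd-bound} or \eqref{eq:main} on it has
  \[
    \ex(w)\ge10^{-4}\,\frac{N_d+\ln(1/\delta)}{\gamma N}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Partition $[0,1/2)$ into intervals $\Uc_1,\dots,\Uc_{N_d}$ of length
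$\beta=1/(2N_d)$. Let $\Jc_1,\dots,\Jc_{N_d}\subseteq[1/2,1)$ be disjoint
intervals of a common length $\pi_0\le\beta$, chosen below. Let $n_j$ and
$k_j$ be the numbers of samples in $\Uc_j$ and $\Jc_j$. Set
\[
  \lambda=\begin{cases}1,&N_d\ge\ln(1/\delta),\\
  \frac14\ln(1/\delta),&\text{otherwise},\end{cases}
  \qquad s=\frac{e^{-\lambda}}6 .
\]
Since $\delta\le1/100$, we have $1\le\lambda\le\ln(1/\delta)$ and
$s/2>2\delta$.

In each part we declare certain indices \emph{deceptive}, and show that
each index is deceptive with probability at least $s$. The number $\nu$ of
such indices then satisfies
$sN_d\le\E\nu\le sN_d/2+N_d\Pb(\nu\ge sN_d/2)$. Thus, with probability
greater than $2\delta$, we have $\nu\ge sN_d/2$, and so $\nu\ge1$. For
either value of $\lambda$, this implies
\begin{equation}\label{eq:count}
  \lambda\nu\ge\frac{N_d+\ln(1/\delta)}{66}.
\end{equation}

(a) Let $\pi_0=\lambda/(2N)\le\beta$ and
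$H^2=2/((1-\epsilon_0^2)\pi_0)$. Take
$d_j=\mathbf 1_{\Uc_j}+H\mathbf 1_{\{j\}}$. Let $T(x)=j$ on $\Jc_j$ for
each $j$, and $T(x)=x$ elsewhere. Except with probability
$N_de^{-N\beta}\le\delta$, all $n_j$ are positive, and then
Assumption~\ref{a:rank} holds. Call $j$ deceptive if $k_j=0$. This has
probability $(1-\pi_0)^N\ge e^{-2\pi_0N}\ge s$.

If $j$ is deceptive, the data are also consistent with the map $T'$ that
fixes the points of $\Jc_j$ and equals $T$ elsewhere. Since
$d_j\circ T'=d_j$, an admissible method must retain $d_j$. For the true
map, however, $\Kc d_j=\mathbf 1_{\Uc_j}+H\mathbf 1_{\Jc_j}$ almost
everywhere, while every function in $\Span(D)$ vanishes on $\Jc_j$. With
$a=\int_{\Jc_j}w\,d\mu$, the accuracy requirement for $f=d_j$ gives
$H^2a\le\epsilon_0^2(1+H^2a)$, so $a\le\pi_0/2$. Hence
$\ex(w)\ge\nu\pi_0/2=\lambda\nu/(4N)$, and \eqref{eq:count} proves (a).

(b) Let
\[
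  k_0=\Big\lceil\frac{\lambda}{128\gamma^2}\Big\rceil,\qquad
  \pi_0=\frac{(1+8\gamma)k_0}N,\qquad
  H^2=\frac{(1-\gamma)N\beta}{k_0}\,\frac{\epsilon^2}{1-\epsilon^2}.
\]
Note that $N\pi_0\le\lambda/\gamma^2\le N\beta$. Take
$d_j=\mathbf 1_{\Uc_j}+H\mathbf 1_{\Jc_j}$. Let $T(x)=1$ on
$\bigcup_j\Jc_j$ and $T(x)=x$ elsewhere, so that
$\Kc d_j=\mathbf 1_{\Uc_j}$. By the scalar Chernoff bound, except with
probability $2N_de^{-\gamma^2N\beta/3}\le\delta$,
\begin{equation}\label{eq:cells}
  1/h\le(1-\gamma)N\beta\le n_j\le(1+\gamma)N\beta\quad\text{for all }j .
\end{equation}
On this event, Assumption~\ref{a:rank} holds.

We first find the outputs of the algorithms under \eqref{eq:cells}. Let
$\Pi_j$ be the span of the $j$th columns of $D(X)$ and $D(Y)$, and let
$\theta_j$ be the angle between these columns. Then
$\tan^2\theta_j=H^2k_j/n_j$. The spaces $\Pi_j$ are mutually orthogonal.
The matrix $\Pc_{D(X)}-\Pc_{D(Y)}$ has eigenvalues $\pm\sin\theta_j$ on
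$\Pi_j$ and vanishes on the orthogonal complement of their sum. By
Section~\ref{sec:tssd}, T-SSD returns
$\Span\{d_j:\sin\theta_j\le\epsilon\}$. The matrix $Z$ is constant on
$\Uc_j$ and $n_j\ge1/h$, so row deletion keeps all samples in
$\bigcup_j\Uc_j$. For $f\in\Span(D)$, the function $\Kc f$ vanishes at the
other samples. Hence $\|\Kc f\|_{N,v}=\|\Kc f\|_N$, and
Algorithm~\ref{algo} returns the same subspace.

Call $j$ deceptive if $k_j\le k_0$. Under \eqref{eq:cells}, such an index
has $\sin\theta_j\le\epsilon$, so $d_j$ is retained. To bound the
probability that $k_j\le k_0$, we compare with the success probability
$\pi_1=k_0/N$. The integer $k_0$ is the mean, and hence a median
\citep{KB80}, of the binomial distribution with parameters $N$ and
$\pi_1$. The Cauchy--Schwarz inequality applied to the likelihood ratio
gives
\[
  \frac14\le\Pb(k_j\le k_0)
  \Big(1+\frac{(\pi_0-\pi_1)^2}{\pi_0(1-\pi_0)}\Big)^N
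  \le\Pb(k_j\le k_0)\,e^{128\gamma^2k_0}.
\]
Since $128\gamma^2k_0\le\lambda+0.32$ and $4e^{0.32}<6$, each index is
deceptive with probability at least $s$.

Finally, let \eqref{eq:cells} hold and let $j$ be deceptive. We claim that
$w$ excludes mass at least $\gamma\pi_0$ from $\Uc_j\cup\Jc_j$. Otherwise,
the integrals of $w$ over $\Uc_j$ and $\Jc_j$ are at least
$(1-\gamma)\beta$ and $(1-\gamma)\pi_0$. On these intervals, the predictor
for $f=d_j$ is a multiple of $d_j$. Therefore,
\[
  \|\Kc f-\Pf\|_w^2
  \ge(1-\gamma)\min_c\big(\beta|1-c|^2+H^2\pi_0|c|^2\big)
  =(1-\gamma)\beta\,\frac{t}{1+t},
\]
where $t=H^2\pi_0/\beta=(1+8\gamma)(1-\gamma)\epsilon^2/(1-\epsilon^2)$.
Each of \eqref{eq:tssd-bound} and \eqref{eq:main} bounds the left-hand
side by $\epsilon^2\beta(1+\gamma)/(1-\gamma)$. Thus
$t/(1+t)\le\sigma\epsilon^2$, where
$\sigma=(1+\gamma)/(1-\gamma)^2\le1+4\gamma$ and $\sigma\epsilon^2\le0.3$.
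Solving for $t$,
\[
  (1+8\gamma)(1-\gamma)\le1+\frac{\sigma-1}{1-\sigma\epsilon^2}<1+6\gamma .
\]
This is false for $\gamma\le1/20$, which proves the claim. It follows that
$\ex(w)\ge\nu\gamma\pi_0\ge\lambda\nu/(128\gamma N)$, and
\eqref{eq:count} completes the proof.
\end{proof}

\section{Conclusions}

We have extended the accuracy guarantee of T-SSD from the training data to
the sampling distribution, for independent samples and without moment or
regularity conditions. The extension excludes mass of order
$(N_d+\ln(1/\delta))/(\gamma N)$, and the bound relative to the true norm
uses a safeguard against influential samples. In the ranges of
Theorem~\ref{t:lower}, this order is sharp for both algorithms and, for
fixed $\gamma$, no admissible method improves on it. The results concern
one-step prediction and do not locate the exceptional set. Open directions
include data from a single trajectory, bounds over long horizons, and a
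less conservative safeguard for small samples.

\appendix
\section{Basic Auxiliary Results}

We collect two standard tools used in the proofs.

\begin{lemma}[Properties of Weights]\label{l:weights}
Let $Z$ be a measurable map to the positive semidefinite matrices.
\begin{enumerate}
\item The minimum in \eqref{eq:eta} is attained, and $\eta$ is lower
  semicontinuous.
\item If $\mu$ has no atoms and $wZ$ is integrable, there is a set
  $\Omega$ with $\mu(\Omega)=\int w\,d\mu$ and
  $\int_\Omega Z\,d\mu=\int wZ\,d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The zero weight is always feasible. Let $S_j\to S$, and let $w_j$ be
feasible for $S_j$ with $\ex(w_j)\to a$. A subsequence converges weakly in
$L_2(\mu)$ to a weight $w$, and $\ex(w)=a$. Along this subsequence, for
each $b>0$,
\[
  \int_{\{\tr Z\le b\}}wZ\,d\mu=\lim_j\int_{\{\tr Z\le b\}}w_jZ\,d\mu
  \preceq S .
\]
By monotone convergence as $b\to\infty$, $w$ is feasible for $S$. This
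proves both claims.

(b) By Lyapunov's convexity theorem \citep[Chapter~IX]{DU77}, if $F$ is an
integrable function with values in a finite-dimensional space on a finite
measure space without atoms, then $\int wF\,d\mu$ equals the integral of
$F$ over some set. Apply this to $F=(1,Z)$ on each set
$\{j\le\tr Z<j+1\}$, $j=0,1,\dots$, and take the union of the resulting
sets.
\end{proof}

\begin{lemma}[{Matrix Chernoff Bounds; \citealp[Theorem~1.1]{Tro12}}]
\label{l:chernoff}
Let $W_1,\dots,W_N$ be independent random $p\times p$ matrices with
$0\preceq W_i\preceq rI$, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item If $\sum_i\E W_i=NI$, then $\sum_iW_i\succeq(1-\gamma)NI$ with
  probability at least $1-pe^{-\gamma^2N/(2r)}$.
\item If $\sum_i\E W_i\preceq NI$, then $\sum_iW_i\preceq(1+\gamma)NI$
  with probability at least $1-pe^{-\gamma^2N/(3r)}$.
\end{enumerate}
\end{lemma}

The cited theorem gives (b) when the largest eigenvalue of $\sum_i\E W_i$
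equals $N$. The general case follows by appending deterministic summands
$aI$ with $0\le a\le r$.

\end{document}
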